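# Reciprocity of Non-Linear Widths and the Limits of the Antipodal Method

Claude

*Autonomous unpublished manuscript*

Let $X$ and $Y$ be two norms on $\mathbf R^N$ with unit balls $SX$ and $SY$, and let $\gamma_n$ be the Alexandroff width, the manifold width, or one of the widths based on continuous $n$-term algorithms. It is known that $\gamma_n(SX,Y)\,\gamma_m(SY,X)\ge 1/2$ for $n+m<N$. We ask whether this can be reversed when $n+m=N-1$. It cannot: the supremum of the product over all $N$ and all pairs of norms has exact order $n+1$, and exact order $\sqrt{n+1}$ if $Y$ is Euclidean. The product is bounded when $n+m$ exceeds $N$ by a fixed proportion. The same construction gives compact convex symmetric sets in $c_0$ whose non-linear widths tend to zero arbitrarily slowly, although the best lower bound furnished by odd mappings is $O(1/n)$. In $l_2$ the same holds with $O(n^{-1/2})$. Neither rate can be improved.

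## 1. INTRODUCTION

Let $W$ be a compact subset of a real normed space $Y$, and let $\mathbf M_n\subset l_\infty$ be the set of sequences with at most $n$ non-zero terms. Dinh Dung [4] studies six non-linear $n$-widths of $W$. Each is the infimum of $\sup_{f\in W}\|f-S(f)\|$ over continuous algorithms $S:W\to Y$ of a prescribed form.

- For the Alexandroff width $a_n$, the values of $S$ lie in a complex of dimension at most $n$.
- For the manifold width $\delta_n$ and for $\beta_n$, the algorithm factors continuously through $\mathbf R^n$ and $\mathbf M_n$, respectively. For $\alpha_n$ it factors through $\mathbf M_n$, and the second factor is $x\mapsto\sum x_k\varphi_k$ with $\{\varphi_k\}$ bounded.
- For $\tau_n$, the values are $n$-term combinations from a bounded countable family that meets each finite dimensional subspace in a finite set. For $\tau_n'$ the family is finite.

We write $\gamma_n$ for any of them. By the countable sum theorem for covering dimension, in all six cases $S(f)$ depends only on $G(f)$, where $G$ is a continuous mapping of $W$ into a compactum (a compact metric space) of dimension at most $n$. We call $G$ a *code* of $S$.

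The lower bounds in [4] are obtained by interchanging the two norms. The multiplicativity of the widths [4, Lemma 4] gives, for two norms $X,Y$ on $\mathbf R^N$,

$$\gamma_n(SX,Y)\,\gamma_m(SY,X)\ge 1/2,\qquad n+m<N \tag{1}$$

(see [4, (48)–(50)]). Thus a good algorithm for $SY$ in $X$ rules out good algorithms for $SX$ in $Y$. Does this method always give the right order? In other words, is the product in (1) bounded when $n+m=N-1$?

There are reasons to expect so. It is bounded for two Euclidean norms, and for the Alexandroff widths of the pair $l_p^N,l_q^N$ (see [12] and [4, Lemma 1]). Moreover, the Bernstein widths $b_n$ and the Gelfand widths $c_m$ satisfy, directly from their definitions,

$$b_n(SX,Y)\,c_{N-n-1}(SY,X)=1. \tag{2}$$

We prove that nevertheless

$$\sup_{N>n}\ \sup_{X,Y}\ \gamma_n(SX,Y)\,\gamma_{N-n-1}(SY,X)\asymp n+1, \tag{3}$$

and that the order is $\sqrt{n+1}$ if $Y$ is required to be Euclidean (Theorem 1). On the other hand, the product in (1) is bounded when $n+m\ge(1+\varepsilon)N$ with $\varepsilon>0$ fixed (Theorem 3). The constants implied by $\asymp$, $\ll$ and $\gg$ are absolute throughout.

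The other general source of lower bounds is Borsuk's antipodal theorem. For a convex symmetric $W$, put

$$g_n(W,Y):=\inf_F\ \sup\{\|f\|: f\in W,\ F(f)=0\},$$

where $F:W\to\mathbf R^n$ runs over the odd continuous mappings. This is the Gelfand width with odd measurements in place of linear ones. DeVore, Howard and Micchelli [2] used Borsuk's theorem to prove $b_n\le\delta_n$. Siegel [11] introduced the sphere embedding width $s_n(W,Y)$, the supremum of $\min\|c(z)\|$ over odd continuous mappings $c$ of the $n$-sphere into $W$. He showed that it gives the order of $\delta_n$ for Sobolev and Besov classes even when $b_n$ does not. Borsuk's theorem and the choice $F(f)=G(f)-G(-f)$ give

$$b_n\le s_n\le g_n\le\delta_n .$$

In the opposite direction, Ullrich [13, Theorem 7] recently bounded the linear width of $W$ in terms of $b_n$. His bound implies

$$\gamma_n\le e(n+1)\,b_n,\qquad\text{and}\qquad \gamma_n\le\sqrt{e(n+1)}\;b_n\ \text{ in a Hilbert space}. \tag{4}$$

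We show that the order of these factors cannot be lowered even if $b_n$ is replaced by $g_n$. In addition, for every sequence $1\ge\varepsilon_n\downarrow0$ there is a compact convex symmetric set $W\subset c_0$ with

$$g_n(W,c_0)\ll (n+1)^{-1},\qquad \gamma_n(W,c_0)\gg\varepsilon_n\qquad\text{for all }n. \tag{5}$$

A similar set exists in $l_2$, with $(n+1)^{-1/2}$ in the first estimate (Theorem 4).

Without convexity, failures of the antipodal method are familiar. The 3-adic solenoid defeats the deleted product criterion for planarity [10], and separations between $\mathbf Z_2$-indices are discussed in [1], [8]. I know of no earlier convex symmetric examples with $\delta_n/s_n$ unbounded.

Our starting point is Dranishnikov's construction [5] of compacta whose large dimension is invisible at the prime 2. The difficulty is that passing to a convex hull creates large balls, which Borsuk's theorem does detect. We therefore average the norm over many widely separated scales, so that the balls created at any one scale are small. A continuous form of the classical stopping time argument then describes a point of the hull, with accuracy $1/k$, by $O(k)$ points of the compactum, whatever the number of scales. The dimension $N$ comes from compactness arguments and is not estimated.

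Section 2 contains the stopping time argument and Section 3 the topological lemmas. In Section 4 we prove (3) and the positive result. Section 5 contains the proof of (5).

## 2. CONTINUOUS MARKING OF CLUSTERS IN SPACES OF SEQUENCES

Let $A\subset\mathbf R^d$ be finite. We regard vectors in $\mathbf R^A$ as measures on $\mathbf R^d$, and denote by $P$ the set of non-negative ones of mass at most 1. The closed Euclidean ball with centre $x$ and radius $\rho$ is $B(x,\rho)$.

**LEMMA 1.** *Let $k\ge1$ and $1\le j_0\le J$ be integers, and let the positive radii $\rho_j$ satisfy $\rho_{j+1}\le\rho_j/(10k)$ for $j_0\le j<J$. There are numbers $\omega_j(y)\in[0,1]$, $y\in A$, $j_0\le j\le J$, depending continuously on $\lambda\in P$, with the following properties.*

(i) *The set $\{y:\omega_j(y)>0\}$ can be covered by $r_j$ sets of diameter at most $4\rho_j$, where $\sum_j r_j\le22k$.*

(ii) *If $x\in A$, $j_0\le i\le J$ and $\lambda(B(x,\rho_i))\ge2/k$, then there are $j\ge i$ and $y\in A$ such that $\omega_j(y)=1$, $|x-y|\le\frac52\rho_i$, and*

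$$B(y,3\rho_j)\subset B(x,3\rho_i),\qquad \lambda\big(B(x,3\rho_i)\setminus B(y,3\rho_j)\big)\le1/k .$$

*In particular, $y=x$ if $j=i$.*

*Proof.* Put $h_j(V):=k\lambda(V)-j/J$ and

$$\overline h_j(y):=h_j(B(y,3\rho_j)),\qquad \underline h_j(y):=\max_{z\in A,\ |z-y|\le2\rho_j}h_{j+1}(B(z,\rho_{j+1})),$$

with $\underline h_J:=0$. Let $\chi(t):=\min\{1,(1+Jt)_+\}$, and define

$$\omega_j(y):=\chi\big(h_j(B(y,\rho_j))-1\big)\max_{l=1,\dots,k}\chi\big(\overline h_j(y)-l\big)\,\chi\big(l-\underline h_j(y)\big).$$

This is continuous in $\lambda$.

To prove (ii), let $l\ge1$ be the integer part of $\overline h_i(x)$, and start from $(y,j)=(x,i)$. As long as $\underline h_j(y)>l$, replace $(y,j)$ by $(z,j+1)$, where $z$ attains the maximum in $\underline h_j(y)$. The inequalities $h_j(B(y,\rho_j))\ge1$ and $\overline h_j(y)\ge l$ are preserved, and the balls $B(y,3\rho_j)$ decrease. When the process stops, $\omega_j(y)=1$ and $|x-y|\le2\sum_{s\ge i}\rho_s\le\frac52\rho_i$. Finally,

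$$k\lambda(B(y,3\rho_j))\ge l+j/J>k\lambda(B(x,3\rho_i))-1.$$

To prove (i), fix $\lambda$. Call $y\in A$ *heavy* at level $j$ if $\lambda(B(y,\rho_j))>1/k$. This holds whenever $\omega_j(y)>0$. A *cluster* of level $j$ is a component of the union of the balls $B(y,3\rho_j)$ over all heavy $y$.

Within one cluster, a maximal disjoint family of balls $B(y,\rho_j)$ with heavy centres has fewer than $k$ members, and the concentric balls of radius $5\rho_j$ cover the cluster. Its diameter is therefore at most $10k\rho_j$, which is at most $\rho_{j-1}$ if $j>j_0$.

The clusters form a forest under inclusion. The leaves are disjoint and have mass greater than $1/k$, so there are fewer than $k$ of them. Split the forest into maximal chains $v_a\supset v_{a+1}\supset\dots\supset v_b$, indexed by level, in which each cluster is the only child of the preceding one. Every chain ends at a leaf or at a branching cluster. Hence there are at most $2k$ chains.

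Call a cluster of level $j$ *active* if it contains a point $y$ with $\omega_j(y)>0$. Along a chain put $e_j:=h_j(v_j)$, so that $e_{j+1}\le e_j-1/J$. We claim that if $v_j$ is active and $j+2\le b$, then the interval

$$I_j:=(e_{j+2},\ e_j+1/J)$$

contains an integer. If $B(y,\rho_j)$ misses $v_{j+2}$, then $I_j$ has length greater than 1. Otherwise, take $z\in A\cap v_{j+2}$. Then $|z-y|\le2\rho_j$ and $v_{j+2}\subset B(z,\rho_{j+1})$, whence $\underline h_j(y)\ge e_{j+2}+1/J$. Also $\overline h_j(y)\le e_j$. Since $\omega_j(y)>0$, there is an integer strictly between $\underline h_j(y)-1/J$ and $\overline h_j(y)+1/J$. This proves the claim.

The intervals $I_j$ and $I_{j'}$ are disjoint for $j'\ge j+3$. All of them lie in $(e_b,e_a+1/J)$, which contains at most $k\lambda(v_a\setminus v_b)+2$ integers. So the chain has at most $8+3k\lambda(v_a\setminus v_b)$ active clusters. The sets $v_a\setminus v_b$ of different chains are disjoint, and there are consequently at most $19k$ active clusters in all.

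Let $v$ be an active cluster of level $j$, and let $v^\circ$ be $v$ with its children removed. The heavy points $y\in v$ for which $B(y,\rho_j)$ meets a given child form a set of diameter at most $3\rho_j$. For the remaining heavy points, $B(y,\rho_j)\subset v^\circ$. Taking a maximal disjoint family of these balls, we cover those points by at most $k\lambda(v^\circ)$ balls of radius $2\rho_j$.

The sets $v^\circ$ are disjoint. The active clusters have at most $19k+2k$ children in all, because a child that is not an only child starts a chain. We have thus used at most $22k$ sets. ∎

## 3. THIN COMPACTA AND OTHER AUXILIARIES

Denote by $\dim_{(2)}$ the cohomological dimension with coefficients in the group $\mathbf Z_{(2)}$ of fractions with odd denominators. We use three known facts.

**(A)** For every $D\ge1$ there is a compactum $M$ with $D<\dim M<\infty$ and $\dim_{(2)}M=1$. This is a case of Dranishnikov's realization theorem ([5], [7, Section 5]). Prescribe dimension $D+1$ for $\mathbf Z/3$ and $\mathbf Z_{(3)}$, dimension $D$ for $\mathbf Z_{3^\infty}$, and dimension 1 for the other groups of the Bockstein basis.

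**(B)** For compacta, $\dim_{(2)}$ is at most $\dim$, is monotone on closed subsets, obeys the countable sum theorem, and is subadditive on products [7, 1.2, 1.3, 1.5 and 3.4].

**(C)** Let $Z$ be a finite dimensional compactum with $\dim_{(2)}Z\le p$, where $p\ge2$. Let $L$ be a simply connected CW complex whose only non-zero reduced homology group is $H_p(L)=\mathbf Z_{(2)}$. Then every continuous mapping from a closed subset of $Z$ into $L$ extends over $Z$. This is a case of Dranishnikov's extension theorem [6].

Fix $M$ as in (A) and embed it in some $\mathbf R^d$. Call a compactum *$p$-thin* if it is a countable union of compact sets, each of which embeds in some $M^a\times\mathbf R^b$ with $a+b\le p$. Such a compactum is finite dimensional, and by (B) it has $\dim_{(2)}\le p$.

For odd $q\ge1$ define $\pi_q(z,t):=(z^q,t)$ on $\mathbf C\times\mathbf R^{p-1}=\mathbf R^{p+1}$. This mapping is odd and vanishes only at the origin.

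**LEMMA 2.** *Let $Z$ be $p$-thin, $p\ge2$.*

(i) *If $f$ is a continuous mapping from a closed subset of $Z$ into $\mathbf R^{p+1}\setminus\{0\}$, then for some odd $q$ the mapping $\pi_q\circ f$ extends continuously over $Z$ without zeros.*

(ii) *If $Z$ carries a free continuous involution, then there is an odd continuous mapping $Z\to\mathbf R^{p+1}\setminus\{0\}$.*

*Proof.* The infinite mapping telescope $L$ of self-mappings of the $p$-sphere of degrees $3,5,7,\dots$ satisfies the conditions of (C). Regard $f/|f|$ as a mapping into its first sphere, and extend it to $Z\to L$. The image lies in a finite telescope, which retracts onto its last sphere. Hence the composition of $f/|f|$ with a mapping of some odd degree $q$ extends over $Z$. This composition is homotopic to $\pi_q\circ f$ in $\mathbf R^{p+1}\setminus\{0\}$, and the homotopy extension theorem gives (i).

For (ii), cover $Z$ by finitely many closed sets, each disjoint from its image under the involution. Suppose that an odd mapping without zeros has been defined on a closed invariant set. By (i), after composition with some $\pi_q$ it extends over the next set of the cover. It then extends over the image of that set by oddness. Induction completes the proof. ∎

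For $\sigma>0$, let $\mathcal U_r\subset C(M)$ be the set of maxima of $r$ *tents*

$$x\mapsto(h-|x-y|/\sigma)_+,\qquad y\in M,\quad 0\le h\le1,$$

and let $\mathcal U_0:=\{0\}$. In the space $E:=C(M)\times C(M)$ with the maximum norm, put

$$\mathcal C_r:=\bigcup_{a+b=r}\mathcal U_a\times\mathcal U_b .$$

These sets are compact, increase with $r$, and are invariant under interchange of the components.

**LEMMA 3.** *The set $\mathcal C_r$ is $2r$-thin.*

*Proof.* It suffices to treat $\mathcal U_r$. Order $M\times(0,1]$ by declaring $(y,h)\preceq(y',h')$ if $h+|y-y'|/\sigma\le h'$. After redundant tents are deleted, a non-zero $u\in\mathcal U_r$ is represented by $s\le r$ pairwise incomparable pairs $(y,h)$. These are exactly the maximal elements of $\{(y,h):0<h\le u(y)\}$, so $u$ determines them up to order.

The representing tuples form an open subset of $(M\times(0,1])^s$, on which the representation is continuous and locally injective. This subset is a countable union of compact sets on each of which the representation is an embedding. ∎

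**LEMMA 4.** *Given $R\in\mathbf N$ and $\eta>0$, there are $\zeta>0$ and a continuous mapping $F$ from $E$ into a Euclidean space, with $F(u',u)=-F(u,u')$, such that the following holds. If $(u,u')$ is within distance $\zeta$ of $\mathcal C_r$, $0\le r\le R$, then $F(u,u')$ has at most $12r$ non-zero coordinates, and it vanishes only if $\|u-u'\|\le\eta$.*

*Proof.* Let $s$ run over the numbers $1,2,4,\dots$ less than $2R$. By Lemmas 2 and 3, the set

$$Z_s:=\{(u,u')\in\mathcal C_s:\|u-u'\|\ge\eta/2\}$$

has an antisymmetric continuous mapping $F_s$ into $\mathbf R^{2s+1}\setminus\{0\}$. Extend $F_s$ to $E$ by Tietze's theorem and antisymmetrize it. Choose $\zeta<\eta/4$ so that no $F_s$ vanishes within distance $\zeta$ of $Z_s$. Put

$$F:=(\theta_sF_s)_s,\qquad \theta_s:=\big(\operatorname{dist}(\cdot,\mathcal C_{\lfloor s/2\rfloor})-\zeta\big)_+ .$$

Within distance $\zeta$ of $\mathcal C_r$, only the blocks with $s<2r$ can be non-zero. They have at most $12r$ coordinates in all.

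If such a point has $\|u-u'\|>\eta$, then it is farther than $\zeta$ from $\mathcal C_0$. Take the least $s$ for which it is within $\zeta$ of $\mathcal C_s$. It is then within $\zeta$ of $Z_s$, and both $\theta_s$ and $F_s$ are non-zero there. ∎

To reverse the roles of the norms, we need codes that are allowed to extract complex roots. A *tower* over a metric space $V$ is a set

$$\widetilde V=\{(u,z)\in V\times\mathbf C^s:\ z_i^{q_i}=v_i(u,z_1,\dots,z_{i-1}),\ i=1,\dots,s\},$$

where $s\ge0$, $q_i\in\mathbf N$, and $v_i$ is continuous on $V\times\mathbf C^{i-1}$ with $|v_i|\le1/2$. Towers can be pulled back by continuous mappings. Several towers over $V$ combine into one by listing all their equations.

The part of a tower over a $p$-thin compactum is again $p$-thin. Indeed, at each step the projection is a homeomorphism over $\{v_i=0\}$ and a finite covering over the complement of this set.

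**LEMMA 5.** *Given $R\in\mathbf N$ and $\eta>0$, there are $\zeta>0$, a tower $\widetilde E$ over $E$, and a continuous mapping $\Psi$ of $\widetilde E$ into a finite dimensional simplex, with the following properties.*

(i) *If $\operatorname{dist}(u,\mathcal C_r)\le\zeta$, $0\le r\le R$, then $\Psi(u,z)$ lies in the $2r$-skeleton.*

(ii) *If $u,u'\in E$ are within distance $\zeta$ of $\mathcal C_R$ and $\Psi(u,z)=\Psi(u',z')$, then $\|u-u'\|\le\eta$.*

*Proof.* Put $\varepsilon:=\eta/10$. Let the distinct points $w_0=0,w_1,w_2,\dots$ form a finite $\varepsilon$-net of $\mathcal C_R$, and let $f_a(u):=\|u-w_a\|$. We perturb these functions on a tower so that, for $1\le r\le R$, no $2r+2$ of them coincide at any point over $\mathcal C_r$. We treat one value of $r$ and one set of $2r+2$ indices at a time.

Subtracting one of the chosen functions from the others gives a mapping $\ell$ into $\mathbf R^{2r+1}=\mathbf C\times\mathbf R^{2r-1}$. Let $Z$ be the part of the current tower over $\mathcal C_r$, and let $0<\theta\le1/4$. By Lemma 2 there are an odd $q$ and a continuous mapping $g$ on $Z$, without zeros, that equals $\pi_q\circ\ell$ where $|\ell|\ge\theta$.

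Where $|\ell|\le\theta$, the values of $\pi_q\circ\ell$ lie in the convex body $\Omega:=\{(z,t):|z|\le\theta^q,\ |t|\le\theta\}$. On that set, compose $g$ with the radial retraction onto $\Omega$. Then $g$ remains continuous and without zeros, and

$$(v,v'):=\pi_q\circ\ell-g$$

takes values in $2\Omega$. Extend $(v,v')$ to the ambient space of the current tower, with values in $2\Omega$. Adjoin the equation $z^q=v$, and change the $2r+1$ functions so that $\ell$ becomes $\ell-(z,v')$. Each function changes by at most $2\theta$. A zero of the new mapping over $Z$ would give $\pi_q\circ\ell=(v,v')$, that is, $g=0$. So there is no such zero.

By compactness, we can choose the successive numbers $\theta$ so small that the conditions already achieved persist. We also make the total change in each function less than $\varepsilon$ and less than $\frac12\min_{a\ge1}\|w_a\|$.

Now $f_*:=\min_af_a$ is attained by at most $2r+1$ indices at each point over $\mathcal C_r$, including the case $r=0$. By compactness again, there is $0<\zeta\le\varepsilon$ such that at most $2r+1$ indices satisfy $f_a<f_*+\zeta$ at each point over the closed $\zeta$-neighbourhood of $\mathcal C_r$.

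Let the barycentric coordinates of $\Psi$ be proportional to $(f_*+\zeta-f_a)_+$. This gives (i). If $u$ is within $\zeta$ of $\mathcal C_R$ and the $a$th coordinate is positive, then $\|u-w_a\|\le f_*+2\varepsilon\le5\varepsilon$. This gives (ii). ∎

The last step is the usual continuous thresholding (cf. [3], [12]). The next lemma extends Lebesgue's covering theorem to towers.

**LEMMA 6.** *Let $\dim Y=N$, let $\widetilde B$ be a tower over $SY$, and let $f$ map $\widetilde B$ continuously into a compactum of dimension less than $N$. Then $f(y,z)=f(y',z')$ for some points with $\|y-y'\|_Y\ge1$.*

*Proof.* Suppose not. By compactness, $f(\widetilde B)$ has a finite open cover of multiplicity at most $N$ whose preimages project onto sets of diameter less than 1. Choose a point $y_a$ in each of these sets and a subordinate partition of unity $\{\phi_a\}$, and put $h:=\sum_a(\phi_a\circ f)\,y_a$.

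Then $\|h(y,z)-y\|\le1-2\theta$ for some $\theta>0$. The image of $h$ lies in finitely many simplices of dimension less than $N$, so it omits a point $y_0$ with $\|y_0\|\le\theta$.

Extend $w:=y-h+y_0$ to $\Omega:=SY\times\{z:\max|z_i|\le1\}$ so that $\|w\|\le1-\theta$. The homotopy

$$(y,z)\mapsto\big(y-tw(y,z),\ (z_i^{q_i}-tv_i)_{i\le s}\big),\qquad0\le t\le1,$$

has no zero on $\partial\Omega$, and at $t=0$ its degree is $\prod q_i\ne0$. Hence it has a zero at $t=1$. That zero is a point of $\widetilde B$ at which $h=y_0$, a contradiction. ∎

Finally, we record a standard upper bound in a form valid for all six widths.

**LEMMA 7.** *For two norms on $\mathbf R^N$ and $0\le m<N$, we have $\gamma_m(SY,X)\le2c_m(SY,X)$.*

*Proof.* The case $m=0$ is trivial. Let $m\ge1$, and suppose that $\|\cdot\|_X\le t\|\cdot\|_Y$ on the kernel of a linear surjection $Q:\mathbf R^N\to\mathbf R^m$. Choose a simplicial polytope between $Q(SY)$ and $(1+\varepsilon)Q(SY)$, and lift its vertices to $(1+\varepsilon)SY$.

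For $y\in SY$, write $Qy$ as a non-negative combination of the $m$ vertices of a facet. The coefficients are continuous in $Qy$ and have sum at most 1. Let $S(y)$ be the same combination of the lifts. This algorithm is admissible for each width. Since $y-S(y)$ lies in $\ker Q\cap(2+\varepsilon)SY$, its error is at most $(2+\varepsilon)t$. ∎

## 4. NON-LINEAR WIDTHS OF PAIRS OF NORMS

**THEOREM 1.** *For $n\ge0$, the supremum of*

$$\gamma_n(SX,Y)\,\gamma_{N-n-1}(SY,X)$$

*over all $N>n$ and all norms $X,Y$ on $\mathbf R^N$ is $\asymp n+1$. If $Y$ is required to be Euclidean, the supremum is $\asymp\sqrt{n+1}$.*

We derive this from the following stronger statement.

**THEOREM 2.** *For every $D\in\mathbf N$ there are $N>D$ and a positive definite $N\times N$ matrix $K$ with unit diagonal such that the norms*

$$\|\mu\|_X:=\|\mu\|_{l_1^N},\qquad\|\mu\|_Y:=\|K\mu\|_{l_\infty^N},\qquad\|\mu\|_H:=(K\mu,\mu)^{1/2}$$

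*have the following properties.*

(a) *Every continuous mapping of $SX$ into a compactum of dimension at most $D$ identifies two points at distance at least $1/2$ in both $Y$ and $H$. In particular, $\gamma_n(SX,Y)\ge1/4$ and $\gamma_n(SX,H)\ge1/4$ for $n\le D$.*

(b) *For $0\le n\le D$,*

$$\gamma_{N-n-1}(SY,X)\gg n+1,\qquad\gamma_{N-n-1}(SH,X)\gg\sqrt{n+1}.$$

(c) *For all $n\ge0$,*

$$g_n(SX,Y)\ll(n+1)^{-1},\qquad g_n(SX,H)\ll(n+1)^{-1/2}.$$

*Proof of Theorem 2.* For any positive definite $K$ with unit diagonal, the Cauchy–Schwarz and Hölder inequalities give

$$\|\mu\|_Y\le\|\mu\|_H\le\|\mu\|_X,\qquad\|\mu\|_H^2\le\|\mu\|_X\|\mu\|_Y. \tag{6}$$

*Step 1. Construction.* Take $M\subset\mathbf R^d$ from (A). Since $\dim M>D$, there is $\rho_0>0$ such that every continuous mapping of $M$ into a compactum of dimension at most $D$ identifies two points at distance greater than $\rho_0$. The symbol $C_d$ denotes constants depending only on $d$. Fix an integer $J\ge\max\{D,3\}$ that is sufficiently large in terms of $d$, as required in Step 5.

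Let $\psi(t):=\cos(\pi t/2)$ for $|t|\le1$, and $\psi(t):=0$ otherwise. With a radius $\rho_j$ we associate

$$\psi_{j\nu}(x):=\prod_{s=1}^d\psi\big(2\sqrt d\,x_s/\rho_j-\nu_s\big)\quad(\nu\in\mathbf Z^d),\qquad\kappa_j(x,y):=\sum_\nu\psi_{j\nu}(x)\psi_{j\nu}(y).$$

The support of $\psi_{j\nu}$ is a cube $Q_{j\nu}$ of diameter $\rho_j$, whose centre we denote by $\xi_{j\nu}$. We have $\sum_\nu\psi_{j\nu}^2=1$. Hence $\kappa_j$ is positive semidefinite, takes values in $[0,1]$, equals 1 on the diagonal, and vanishes for $|x-y|\ge\rho_j$.

We choose $\rho_1,\dots,\rho_J$ successively. Put $k_1:=J$, and for $j>1$ let $k_j$ be $k_{j-1}$ plus the number of cubes of level $j-1$ that meet $M$. Let $\mathcal C^j_r$ be the set $\mathcal C_r$ with $\sigma=\rho_{j-1}/2$. Apply Lemmas 4 and 5 to these sets, with $R=44k_j$ and $\eta=1/k_j$. This yields mappings $F_j,\Psi_j$ and two values of $\zeta$, the smaller of which we call $\zeta_j$. Take $\rho_j$ so small that

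$$\rho_j\le\rho_{j-1}/(10k_j),\qquad8\rho_j/\rho_{j-1}\le\zeta_j, \tag{7}$$

and, if $j\ge2$,

$$\kappa_{j-1}(x,y)\ge1-1/k_j\quad\text{for }|x-y|\le\rho_j. \tag{8}$$

Just before choosing $\rho_J$, take $0<\varepsilon\le\rho_1$ such that $\kappa_j(x,y)\ge3/4$ for $j<J$ and $|x-y|\le2\varepsilon$. Take a finite set $A\subset M$ such that the open $\varepsilon$-balls about its points cover $M$. Require in addition that $\rho_J$ be less than the least distance between points of $A$. Put $\rho_{J+1}:=0$ and $N:=|A|$.

For $\mu\in\mathbf R^A$ and $x\in\mathbf R^d$, define

$$K_j\mu(x):=\int\kappa_j(x,y)\,d\mu(y),\qquad T_j:=K_1+\dots+K_j .$$

Let $K$ be the matrix $J^{-1}\sum_j\kappa_j$ on $A\times A$, so that $K\mu=J^{-1}T_J\mu$ on $A$. It has unit diagonal. It is positive definite because $\kappa_J$ is the identity matrix on $A\times A$.

*Step 2. Proof of* (a). A partition of unity gives a continuous mapping $\iota:M\to SX$ such that $\iota(x)$ is a probability measure supported within $\varepsilon$ of $x$. Let $|x-x'|>\rho_0$, and let $y$ belong to the support of $\iota(x)$. Then

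$$K\iota(x)(y)\ge\tfrac34(1-1/J)\ge\tfrac12,\qquad K\iota(x')(y)=0.$$

The choice of $\rho_0$ and (6) now give (a). Applying (a) to the identity mapping shows that $N>D$.

*Step 3. Description of a measure by tents.* Given $k\in\mathbf N$, let $j_0$ be the least $j\le J$ with $k\le k_j$. If there is none, put $j_0:=J+1$; this step is then void. By (7), Lemma 1 applies to the levels $j_0,\dots,J$. For these levels and $\lambda\in P$, define $u_j(\lambda)\in C(M)$ by

$$u_j(\lambda)(x):=\max_{y\in A}\Big(\omega_j(y)\,\lambda(B(y,3\rho_j))-2|x-y|/\rho_{j-1}\Big)_+ .$$

This depends continuously on $\lambda$. Keeping only the highest tent in each of the sets of Lemma 1(i) changes $u_j(\lambda)$ by at most $8\rho_j/\rho_{j-1}$. Hence, for every $\mu=\mu^+-\mu^-\in SX$, there are integers $r_j\ge0$ with

$$\operatorname{dist}\big((u_j(\mu^+),u_j(\mu^-)),\ \mathcal C^j_{r_j}\big)\le\zeta_j,\qquad\sum_{j\ge j_0}r_j\le44k. \tag{9}$$

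Suppose now that $\lambda,\lambda'\in P$ satisfy

$$\|u_j(\lambda)-u_j(\lambda')\|\le1/k,\qquad j_0\le j\le J. \tag{10}$$

We claim that for $x\in A$ and $j_0\le i\le J$,

$$|K_i(\lambda-\lambda')(x)|\le(\lambda+\lambda')\big(B(x,\rho_{i-1})\setminus B(x,\rho_{i+1})\big)+3/k. \tag{11}$$

First assume that $t:=\lambda(B(x,\rho_i))-2/k$ is positive, and take $(y,j)$ from Lemma 1(ii). Then $u_j(\lambda)(y)\ge t+1/k$, so $u_j(\lambda')(y)\ge t$. Therefore some $y'\in A$ with $|y-y'|\le\rho_{j-1}/2$ has $\lambda'(B(y',3\rho_j))\ge t$. This ball lies in $B(x,3\rho_i+\rho_{i-1}/2)\subset B(x,\rho_{i-1})$. Thus, whatever the sign of $t$,

$$K_i\lambda(x)\le\lambda(B(x,\rho_i))\le\lambda'(B(x,\rho_{i-1}))+2/k.$$

By (8), $K_i\lambda'(x)\ge\lambda'(B(x,\rho_{i+1}))-1/k$. Subtracting, and then interchanging $\lambda$ and $\lambda'$, we get (11).

Each point lies in at most two of the annuli in (11). If $k\le J$, then $j_0=1$, and summation shows that (10) implies

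$$\|\lambda-\lambda'\|_Y\le4/J+3/k\le7/k. \tag{12}$$

*Step 4. Proof of* (b). Let $Z$ be $Y$ or $H$. Consider an algorithm $S$ admissible for $\gamma_{N-n-1}(SZ,X)$, with code $G$ and error at most $t$, where $t>0$. Lemma 6 applied to $G$, together with (6), gives $t\ge1/2$. We may therefore assume that $n\ge88$. Put $k:=\lfloor n/88\rfloor$, so that $1\le k\le J$.

Pull back the towers of the mappings $\Psi_j$ by $\mu\mapsto(u_j(\mu^+),u_j(\mu^-))$, and combine them into one tower over $SX$. By (9) and Lemma 5(i), the mapping $\Psi:=(\Psi_1,\dots,\Psi_J)$ takes this tower into a polyhedron of dimension at most $88k\le n$.

If $\Psi(\mu,z)=\Psi(\mu',z')$, then Lemma 5(ii) gives (10) for the positive parts of $\mu,\mu'$, and also for their negative parts. By (12) and (6),

$$\|\mu-\mu'\|_Y\le14/k,\qquad\|\mu-\mu'\|_H\le\sqrt{28/k}. \tag{13}$$

Pull the tower back to $SZ$ by $\mu(y):=(y-S(y))/t$. The mapping

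$$(y,z)\mapsto\big(G(y),\Psi(\mu(y),z)\big)$$

takes values in a compactum of dimension at most $N-1$. Lemma 6 gives two points with the same image and $\|y-y'\|_Z\ge1$. Since $S(y)=S(y')$, we have $y-y'=t(\mu(y)-\mu(y'))$. Now (13) gives $t\ge k/14$ for $Z=Y$, and $t\ge\sqrt{k/28}$ for $Z=H$.

*Step 5. Proof of* (c). For every $k\in\mathbf N$ we construct an odd continuous mapping of $SX$ into a Euclidean space with two properties. Each value has at most $661k$ non-zero coordinates, and each zero satisfies $\|\mu\|_Y\le7/k$. Composition with a Vandermonde matrix having $661k$ rows does not change the zeros. Hence $g_{661k}(SX,Y)\le7/k$, and (c) follows from (6).

The first group of coordinates consists of the vectors $F_j(u_j(\mu^+),u_j(\mu^-))$, $j\ge j_0$. They are odd in $\mu$. By (9) and Lemma 4, at most $528k$ of these coordinates are non-zero. If all of them vanish, then (10) and (11) hold for $\mu^+,\mu^-$. For $k\le J$ we are finished by (12).

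Let $k>J$, and put $i_0:=j_0-1\ge1$, so that $k>k_{i_0}$. Write $c_{j\nu}:=\int\psi_{j\nu}\,d\mu$. The second group consists of the numbers $c_{j\nu}$ with $j<i_0$ and $Q_{j\nu}\cap M\ne\emptyset$. There are at most $k$ of them.

Let $L=L(d)$ bound the number of cubes of level $j$ that meet a set of diameter $10\rho_j$. We require $J\ge L$, and put $k':=\lceil k/L\rceil\le\min\{k,2k/L\}$. By (7), Lemma 1 applies to the measure $|\mu|$, with parameter $k'$ and levels $i_0,\dots,J$. Call the resulting numbers $\omega_j'(y)$, and put

$$w_{j\nu}:=\max\{\omega'_j(y):y\in A,\ B(y,3\rho_j)\cap Q_{j\nu}\ne\emptyset\}$$

for the finitely many cubes for which this set is non-empty. These functions of $\mu$ are even and continuous, and at most $22k'L\le44k$ of them are non-zero. The third group consists of

$$w_{j\nu}\,c_{j\nu},\qquad w_{j\nu}\int\psi_{j\nu}^2\,d\mu,\qquad w_{j\nu}\,T_j\mu(\xi_{j\nu}). \tag{14}$$

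In all, at most $528k+k+132k=661k$ coordinates are non-zero.

Suppose that all three groups vanish at $\mu$. We first show that

$$|c_{i\nu}|\le C_d/k\qquad\text{for all }i,\nu. \tag{15}$$

We may assume that $i\ge i_0$ and that $Q_{i\nu}$ contains a point $x\in A$. Since $Q_{i\nu}\subset B(x,\rho_i)$, we may also assume that $|\mu|(B(x,\rho_i))\ge2/k'$. Take $(y,j)$ from Lemma 1(ii). If $j=i$, then $w_{i\nu}=1$ and $c_{i\nu}=0$.

If $j>i$, let $\Theta$ be the sum of the functions $\psi_{j\nu'}^2$ over the cubes that meet $B(y,3\rho_j)$. Then $0\le\Theta\le1$, $\Theta=1$ on that ball, and $\Theta=0$ outside $B(y,4\rho_j)$. By (14), $\int\Theta\,d\mu=0$. Consequently,

$$|c_{i\nu}|\le\int|\psi_{i\nu}-\psi_{i\nu}(y)|\,\Theta\,d|\mu|+\int\psi_{i\nu}(1-\Theta)\,d|\mu|\le C_d\frac{\rho_j}{\rho_i}+\frac1{k'}\le\frac{C_d}k .$$

This proves (15). Since $K_j\mu=\sum_\nu c_{j\nu}\psi_{j\nu}$, the function $K_j\mu$ has Lipschitz constant at most $C_d/(k\rho_j)$. As the radii decrease geometrically, we obtain

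$$|K_j\mu|\le C_d/k,\qquad|T_j\mu(x)-T_j\mu(x')|\le C_d/k\quad\text{for }|x-x'|\le3\rho_j. \tag{16}$$

Fix $x\in A$. If $|\mu|(B(x,\rho_{i_0}))<2/k'$, we use $K_j\mu=0$ for $j<i_0$, estimate (16) for $j=i_0$, and (11) for $j>i_0$. Together they give $|T_J\mu(x)|\le(3J+C_d)/k$.

Otherwise, let $i\in[i_0,J]$ be the last level with $|\mu|(B(x,\rho_i))\ge2/k'$. Using (16) at level $i+1$ and (11) at the later levels, we get

$$|T_J\mu(x)-T_i\mu(x)|\le(3J+C_d)/k.$$

Take $(y,j)$ from Lemma 1(ii) for this $x$ and $i$. For $i+2\le s\le j-2$, the annulus $B(y,\rho_{s-1})\setminus B(y,\rho_{s+1})$ lies in $B(x,3\rho_i)\setminus B(y,3\rho_j)$, which has $|\mu|$-mass at most $1/k'$. Apply (11) at $y$ to these levels, and (16) to the at most three other levels in $(i,j]$. This gives

$$|T_j\mu(y)-T_i\mu(y)|\le(3J+C_d)/k.$$

By (16), $|T_i\mu(x)-T_i\mu(y)|\le C_d/k$. Finally, a cube $Q_{j\nu}$ containing $y$ has $w_{j\nu}=1$, so (14) and (16) give $|T_j\mu(y)|\le C_d/k$.

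Adding the four estimates yields $|T_J\mu(x)|\le(6J+C_d)/k$. The constant $C_d$ depends neither on $J$ nor on the radii, so we may require $J\ge C_d$ in Step 1. Then $\|\mu\|_Y\le7/k$. ∎

*Proof of Theorem 1.* The lower bounds follow from Theorem 2(a), (b) with $D\ge n$. By Lemma 7 and (2),

$$\gamma_{N-n-1}(SY,X)\le2/b_n(SX,Y).$$

By (4), the product is therefore at most $2e(n+1)$, and at most $2\sqrt{e(n+1)}$ if $Y$ is Euclidean. ∎

Reciprocity is restored when the two indices overlap by a fixed proportion of the dimension. This is a short consequence of Pisier's theorem on regular ellipsoids. The exponent below is not claimed to be optimal.

**THEOREM 3.** *Let $X,Y$ be norms on $\mathbf R^N$, let $n,m<N$, and suppose that $l:=n+m-N+1\ge1$. Then for every $t>2$,*

$$\gamma_n(SX,Y)\,\gamma_m(SY,X)\le C(t)\,(N/l)^t .$$

*Proof.* For $l<4$ this follows from Theorem 1 and monotonicity. Otherwise, put $k:=\lfloor l/4\rfloor$ and note that $4k\le\min\{n,m\}$.

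By [9, Theorem 7.13], there is a Euclidean norm $H_1$ such that both $c_k(SX,H_1)$ and the Kolmogorov $k$-width of $SH_1$ in $X$ are at most $C(t)(N/k)^{t/4}$. Near best approximants from a subspace can be chosen continuously. With Lemma 7, we therefore get bounds of the same form for $\gamma_k(SX,H_1)$ and $\gamma_k(SH_1,X)$. Choose $H_2$ for $Y$ in the same way.

By multiplicativity [4, Lemma 4],

$$\gamma_n(SX,Y)\le\gamma_k(SX,H_1)\,\gamma_{n-2k}(SH_1,H_2)\,\gamma_k(SH_2,Y),$$

and similarly for $\gamma_m(SY,X)$. Let $\lambda_0\ge\dots\ge\lambda_{N-1}$ be the singular values of the identity $H_1\to H_2$. The two middle factors are at most $\lambda_{n-2k}$ and $1/\lambda_{N-1-m+2k}$. Their product is at most 1, since $n-2k\ge N-1-m+2k$. ∎

## 5. NON-LINEAR WIDTHS OF COMPACT CONVEX CLASSES

**THEOREM 4.** *Let $1\ge\varepsilon_0\ge\varepsilon_1\ge\dots$ be positive numbers tending to zero. There are compact convex symmetric sets $W\subset c_0$ and $W'\subset l_2$ such that, for all $n\ge0$,*

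$$g_n(W,c_0)\ll(n+1)^{-1},\qquad\gamma_n(W,c_0)\ge\varepsilon_n/8,$$

$$g_n(W',l_2)\ll(n+1)^{-1/2},\qquad\gamma_n(W',l_2)\ge\varepsilon_n/8.$$

*Proof.* For $i\ge1$, choose $D_i$ so that $\varepsilon_n\le2^{-i}$ for $n>D_i$. Let $X_i,Y_i,H_i$ be the spaces of Theorem 2 for $D=D_i$. The $c_0$-sum of the $Y_i$ is isometric to $c_0$, and the $l_2$-sum of the $H_i$ is isometric to $l_2$. Let $W$ and $W'$ be the set $\prod_i2^{-i}SX_i$ in these two spaces. By (6), both are compact.

Given $n$, choose $i$ with $2^{-i}<\varepsilon_n\le2^{1-i}$. Then $n\le D_i$. Restrict the code of any admissible algorithm to the $i$th factor and apply Theorem 2(a). The error is at least $2^{-i}/4\ge\varepsilon_n/8$.

For the upper bounds, put $n_i:=\lfloor2^{-i}(n+1)\rfloor$. Then $\sum n_i\le n$ and $n_i+1>2^{-i}(n+1)$. Use $n_i$ odd measurements on the $i$th factor. Theorem 2(c) gives

$$g_n(W,c_0)\ll\sup_i\frac{2^{-i}}{n_i+1}\le\frac1{n+1},\qquad g_n(W',l_2)^2\ll\sum_i\frac{4^{-i}}{n_i+1}\le\frac1{n+1}.\qquad∎$$

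*Remark.* Let $\{\phi_n\}$ be a positive sequence, and consider all compact convex symmetric sets, in all normed spaces, that satisfy $g_n\le\phi_n$ for every $n$. Their widths $\gamma_n$ tend to zero uniformly if and only if

$$\liminf_{n\to\infty}n\,\phi_n=0.$$

Indeed, (4) gives $\gamma_n\le e\min_{j\le n}(j+1)\phi_j$. If the lower limit is positive, a fixed multiple of each set $W$ of Theorem 4 satisfies the hypothesis. For subsets of a Hilbert space the criterion is $\liminf\sqrt n\,\phi_n=0$. Both statements remain true with $s_n$ in place of $g_n$.
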